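# Participatory Budgeting with Donations: The Price of Protecting Donors

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting (PB) with donations, pledges lower the public cost of projects. One would hope that a cheaper project can then be guaranteed to a smaller group of voters. We show that this hope conflicts with the requirement that a pledge never hurts its donor. We work with approval ballots and additive utilities, and mostly with *donor-blind* rules, which see only the total pledged to each project.

Suppose that all projects have the same cost and that the budget pays for $q$ of them. Without donations, every group of more than $1/(q+1)$ of the voters that agrees on a project can be represented. We prove that no deterministic donor-blind rule that protects donors lowers this quota below $1/(q+2)$, however small a positive public cost remains. A simple rule attains $1/(q+2)$ for projects that fit into the leftover budget.

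For exhaustive randomized donor-blind rules that award equal grants among $m$ eligible projects, representing groups of share $\alpha$ with probability $1/2$ takes $\exp(\Theta(\sqrt{\ln m\,\ln(1/\alpha)}))$ grants, where $1/m\le\alpha\le\alpha_0<1/2$. If money may stay unspent, $(\ln m+4)^{1/\alpha}$ grants suffice.

## 1 Introduction

In participatory budgeting (PB), residents vote on which projects a public budget should pay for. Chen, Lackner and Maly [2022] extend this process by letting voters pledge private money to individual projects. They propose four desiderata:

- **D1** *Donation-no-harm.* Nobody is worse off than in the election without pledges.
- **D2** *Donation-project-monotonicity.* A funded project stays funded when more is pledged to it.
- **D3** *Donation-welfare-monotonicity.* A larger pledge does not lower welfare.
- **D4** *Donation-voter-monotonicity.* No voter gains by cancelling one of her pledges.

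They give rules satisfying D1–D3, and they prove that no exhaustive and weakly continuous rule satisfies D4. That proof uses three satisfaction levels. It does not apply to approval ballots, to lotteries, or to rules that leave money unspent. D4 by itself is easy to satisfy, for instance by ignoring all pledges. So how much use can a rule make of donations if it must protect the donors?

We answer this question for the most basic fairness guarantee in PB. *Justified representation* (JR) concerns a group that agrees on a project and whose share of the budget covers its cost. It requires that some member of the group gets something she approves. If donors pay half of a project, then a group half as large should suffice, just as if the project had been listed at half the price.

Our main result (Theorem 4.2) is that deterministic donor-blind rules satisfying D4 can pass on almost none of this discount. With equal costs, **donations are worth at most one seat**: the guaranteed quota is no better than that of a donation-free election with room for one more project. The theorem assumes neither exhaustiveness nor efficiency, anonymity or neutrality.

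For example, take a budget of 950 and projects of cost 100, and let donors pay half of some of them. Without donations, groups above $1/10$ of the electorate can be protected. At public costs, JR asks for $1/19$. For the rules just described, the best quota for the subsidized projects is $1/11$. It remains $1/11$ if the donors pay 99%.

We also study rules that see who pledged and rules that randomize. Table 1 collects the results.

**Table 1:** Representation under D4, for approval ballots and additive utilities.

| Rules | Instances | Result |
|---|---|---|
| deterministic, donor-blind | equal costs, budget for $q$ projects | quota at least $1/(q+2)$, attained for projects that fit the leftover (4.1, 4.2) |
| deterministic, donor-blind | cost at most $\rho$ times public cost | best JR factor is $\rho$, attained by ignoring pledges (4.6) |
| deterministic | arbitrary costs | quota $1/2$, however large the budget (4.7) |
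| randomized, donor-blind, exhaustive | $k$ grants, $m$ eligible projects, $1/m\le\alpha\le\alpha_0<1/2$ | quota $\alpha$ with probability $1/2$ takes $k=e^{\Theta(\sqrt{\ln m\ln(1/\alpha)})}$ (5.1) |
| randomized, donor-blind | arbitrary costs | no JR factor below $3/2$ in all outcomes (5.2) |
| randomized, donor-blind | $k$ grants, $m$ eligible projects | quota $\alpha$ in all outcomes with $k\le(\ln m+4)^{1/\alpha}$ (5.3) |

**Related work.** The closest result is the impossibility theorem of Chen et al. [2022]. They also observe that D4 holds for several of their rules on approval ballots if a voter cares only about her best funded project. We consider their other utility function, the additive one. Wang et al. [2023] study donations with approval ballots, and Rey et al. [2023] survey the area. For divisible projects and contributions that are not earmarked, the Nash product rule combines fairness with incentives to contribute [Brandl et al., 2022].

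JR is due to Aziz et al. [2017]; see Peters et al. [2021] for proportionality in PB. Peters [2018] shows that proportionality conflicts with strategyproofness under a weak efficiency assumption. There voters change their ballots, whereas our ballots are fixed. A pledge is closer to the entry of a candidate. Dong and Peters [2025] maintain proportional committees as candidates enter and leave, but their algorithms may depend on the history, which a PB rule cannot do.

Hiding a useful set among look-alikes is a known device in lower bounds for composable core-sets [Indyk et al., 2014]. We iterate it, and combine it with an induction on the number of funded projects. Our Jury rule uses slot-specific priorities [Kominers and Sönmez, 2016], and its analysis follows the idea of dependent random choice [Fox and Sudakov, 2011].

## 2 Preliminaries

Let $[z]=\{1,\dots,z\}$, $z^+=\max(z,0)$ and $H_z=\sum_{i\in[z]}1/i$.

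An *instance* has a budget $B$, projects $j$ with positive integer costs $c_j$, and $n$ voters. Each voter approves a set of projects, and $N_j$ denotes the supporters of $j$. Voter $i$ pledges an integer $b_i[j]\ge0$ to project $j$. Voters pledge only to projects they approve. There are no diversity constraints.

The *public cost* of $j$ is $c_j^*=(c_j-\sum_i b_i[j])^+$. A set of projects, or *bundle*, is *feasible* if its public costs sum to at most $B$. It is *exhaustive* if no further project fits. A voter's utility is the number of funded projects she approves, and she is *represented* if this number is positive.

A deterministic rule returns a feasible bundle, and a randomized rule returns a lottery over feasible bundles. A rule is exhaustive if all bundles it returns are. It is *donor-blind* if it depends on the pledges only through the totals $\sum_i b_i[j]$. All rules of Chen et al. are donor-blind.

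**Definition 1.** A rule satisfies *D4* if, in every instance, resetting a pledge $b_i[j]$ to zero does not increase the (expected) utility of voter $i$.

For a rule defined on a restricted class of instances, we compare only instances in that class.

**Definition 2.** A bundle *$\alpha$-neglects* project $j$ if at least $\alpha n$ supporters of $j$ are unrepresented. It satisfies *$\rho$-JR* if no project $j$ with $c_j^*>0$ is $(\rho c_j^*/B)$-neglected.

Thus $1$-JR is justified representation at public costs.

Given $k$, a project is *eligible* if $c_j^*\le B/k$. In a *$(k,m)$-instance* we have $B=k$, at most $m$ projects have public cost $1$, and all others have public cost above $k$. This models a city that awards $k$ equal grants to projects whose remaining cost has been raised privately.

## 3 Aggregation Methods

We use three donor-blind rules. Ties are broken by a fixed order of the projects.

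**Greedy+1.** This rule applies when all projects have the same cost $c$. Let $q=\lfloor B/c\rfloor$. For $q$ rounds, ignoring pledges, fund a remaining project with the most unrepresented supporters. In one more round, do the same among the remaining projects of public cost at most $B-qc$. Skip a round if it has no project to choose from.

**Jury.** This rule has parameters $k$ and $t$. In each of $k$ rounds, draw $t$ voters uniformly with replacement. Fund the first remaining eligible project that all of them approve. If there is none, fund the first remaining eligible project, if any.

**Reserve.** This rule has parameters $\alpha\in(0,1]$ and $m$. Put $\kappa=\lceil H_m\rceil+2$ and $k=\kappa^{\lfloor1/\alpha\rfloor}$. The rule applies when the set $F$ of eligible projects has size at most $m$.

For a set $U$ of fewer than $(h+1)\alpha n$ voters, we define a random bundle $A_h(U,F)$. Let
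$$V=\{j\in F:|N_j\cap U|\ge\alpha n\},\qquad v=|V|.$$
If $v=0$, as is always the case for $h=0$, the bundle is empty. Otherwise let $L=\kappa^{h-1}$, and take the union of two independent parts:

1. A uniformly random *pivot* $p\in V$, together with $A_{h-1}(U\setminus N_p,F)$.
2. A random subset of $V$ that contains each project with probability $\beta_v=\min(1,LH_v/v)$. To draw it, round $v\beta_v$ up or down without bias and choose a uniform subset of that size.

Reserve returns $A_{\lfloor1/\alpha\rfloor}([n],F)$.

## 4 Deterministic Rules

Without donations, $q+1$ disjoint groups of equal size show that the quota $1/(q+1)$ cannot be improved. Donations can supply one more seat.

**Proposition 4.1.** *On instances with equal costs, Greedy+1 satisfies D1–D4, where welfare is the number of represented voters. For $\alpha>1/(q+1)$ it $\alpha$-neglects no project. For $\alpha>1/(q+2)$ it $\alpha$-neglects no project of public cost at most $B-qc$.*

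*Proof.* The first $q$ rounds do not depend on pledges, and without pledges the last round is skipped. This gives D1. A larger pledge to $j$ either changes nothing or makes $j$ the choice of the last round. This gives D2 and D3. It also gives D4, since the donor approves $j$.

Suppose that $z>0$ supporters of a project end up unrepresented. Then every round in which this project was available represented at least $z$ new voters. Hence $(q+1)z\le n$, and $(q+2)z\le n$ if it was also available in the last round. ∎

The main theorem says that there is no second seat.

**Theorem 4.2.** *Let $B,c,c'$ be positive integers with $c'<c$ and $c'\le B$. Let $q=\lfloor B/c\rfloor$ and $\varepsilon>0$. For every deterministic donor-blind rule satisfying D4, there is an instance with budget $B$ such that*

- *every project has cost $c$ and public cost $c$ or $c'$, and*
- *the rule $(\frac1{q+2}-\varepsilon)$-neglects a project of public cost $c'$.*

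The proof occupies the next two subsections. We surround every project that is useful to a target group with many look-alikes that are less useful. Seen among its look-alikes, the useful project is almost never chosen. If the rule chooses it once further projects are subsidized, then D4 forces the number of funded projects to grow. We force such growth until the budget is exceeded.

### 4.1 The basic construction

*The projects and their costs.* The projects form a family $M$ of subsets of a base set $[w]$. Each costs $c$.

*The voters and their approvals.* For each $i\in[w]$ there are $D$ *ordinary voters*, who approve the projects containing $i$ and never pledge. There are also $|M|+1$ *donors*. Donor $d_*$ approves all projects, and for each $X\in M$, donor $d_X$ approves all projects except $X$. We choose $D$ after $w$, so that the donors form as small a fraction of the electorate as we like.

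*The donations.* Fix a donor-blind rule satisfying D4, possibly randomized. For $F\subseteq M$, let $f(F)$ be its outcome when $c-c'$ is pledged to each project of $F$ and nothing is pledged to the others. For $F\subseteq G\subseteq M$ and $X\in M\setminus(G\setminus F)$, we have
$$\mathbb E|f(F)|\le\mathbb E|f(G)|,\qquad \mathbb E|f(F)\setminus\{X\}|\le\mathbb E|f(G)\setminus\{X\}|.\tag{1}$$
For the second inequality, let $d_*$ make the pledges to $F$ and let $d_X$ make those to $G\setminus F$. Cancel the latter one at a time and apply D4. For the first inequality, let $d_*$ take the role of $d_X$.

*Look-alikes.* We generate projects from events in a finite probability space. A *crowd* is a family of events whose indicators are exchangeable and any two of which differ with positive probability. For $0<s\le1/2$, define
$$a_0=s,\qquad a_{i+1}=\frac{a_i^2}{1-2s+2a_i}.$$
If $s=1/2$, then $a_h=2^{-h-1}$. If $s<1/2$, each step squares $1+(1-2s)/a_i$, so
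$$1+\frac{1-2s}{a_h}=\Big(\frac{1-s}{s}\Big)^{2^h}.\tag{2}$$

**Lemma 4.3.** *Let $\mathcal H$ be a finite family of events of probability $s$, let $S\in\mathcal H$, and let $h\ge0$ and $r\ge h+2$ be integers. Call an event $E$ heavy if $\Pr(E\cap S)>a_h$, and light otherwise.*

*There is a family $\mathcal G\supseteq\mathcal H$ of at most $(r|\mathcal H|)^{2^h}$ events of probability $s$, determined by $\mathcal H$ and additional independent coins, such that each heavy $E\in\mathcal G$ belongs to a crowd $Q_E\subseteq\mathcal G$, and*
$$\sum_{E\in\mathcal G\text{ heavy}}\frac1{|Q_E|}\le\frac hr.$$

*Proof.* Let $E$ have probability $s$, with $a=\Pr(E\cap S)>0$. Let $W$ be the event that both or neither of $E$ and $S$ occur. Then $\Pr(W)=1-2s+2a$, and $p=a/\Pr(W)$ lies in $(0,1/2]$. For $L\ge2$, take fresh independent events $C_2,\dots,C_L$ of probability $p$, and put
$$E_1=E,\qquad E_\ell=(E\setminus S)\cup(W\cap C_\ell)\quad(2\le\ell\le L).$$
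Outside $W$, all these events agree. Conditioned on $W$, they are independent and have probability $p$. So they form a crowd of events of probability $s$. For $\ell\ge2$,
$$\Pr(E_\ell\cap S)=ap=\frac{a^2}{1-2s+2a},$$
which is increasing in $a$.

Start with $\mathcal H_0=\mathcal H$. For $i<h$, apply this construction with $L=r|\mathcal H_i|$ to each member of $\mathcal H_i$ that meets $S$ with positive probability. Let $\mathcal H_{i+1}$ consist of the new events, and let $\mathcal G=\bigcup_{i\le h}\mathcal H_i$.

Members of $\mathcal H_i$ meet $S$ with probability at most $a_i$. So each heavy event lies in a level $i<h$, and each such level contributes at most $1/r$ to the sum. Finally, $r|\mathcal H_{i+1}|\le(r|\mathcal H_i|)^2$, which gives $|\mathcal G|\le\frac{h+1}{r}(r|\mathcal H|)^{2^h}$. ∎

*Sampling.* Let each $i\in[w]$ independently draw a point of the probability space. Let $\hat E$ be the set of those $i$ whose point lies in $E$. For a family $\Phi$ of events and $U\subseteq[w]$, put $\Phi[U]=\{\hat E\cap U:E\in\Phi\}$. For a collection $\mathcal U$ of sets, put $\Phi[\mathcal U]=\bigcup_{U\in\mathcal U}\Phi[U]$.

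Let $E$ belong to a crowd $Q$, let $U$ be fixed, and let $F$ be a random family independent of the samples of $Q$. If $f$ is any map, possibly randomized, that selects at most $k$ sets, then
$$\Pr\big(\hat E\cap U\in f(F\cup Q[U])\big)\le k/|Q|+o(1).\tag{3}$$
The error term is the probability that two of the $|Q|$ sampled sets coincide. It depends only on $Q$ and $|U|$, and it vanishes as $|U|$ grows. To see (3), condition on the sets being distinct. By exchangeability they are equally likely to be selected, and at most $k$ of them are.

### 4.2 Donor-blind rules

The following lemma is the heart of the proof.

**Lemma 4.4.** *Fix integers $k\ge1$, $q\ge0$ and a real $0<\delta<1/3$. Let $g$ be a sufficiently large integer, let $w=(q+2)g$, and let $M$ consist of all subsets of $[w]$ of size at most $g$. Suppose that $f:2^M\to2^M$ satisfies:*

- **(P1)** *$|f(F)|\le k$ and $|f(F)\setminus F|\le q$.*
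- **(P2)** *If $F\subseteq G$, then $|f(F)|\le|f(G)|$, and equality implies $f(G)\subseteq f(F)\cup(G\setminus F)$.*

*Then there are $G\subseteq M$ and $Y\in G$ such that at least $(1-3\delta)g$ elements of $Y$ lie in no member of $f(G)$.*

*Proof.* Call $f$ *fair* if it satisfies (P1) and (P2) but not the conclusion. Extend $f$ to all families of subsets of $[w]$ by $f(F)=f(F\cap M)$. This preserves (P1) and (P2). A *region* is a subset of $[w]$ of size $\lfloor2(1-\delta)g\rfloor$.

**Claim 4.5.** *For every integer $t\ge0$ and every $\lambda>0$, there are a finite family $\Phi$ of events of probability $1/2$ and integers $u,g_0$ with the following property. For every $g\ge g_0$ and every fair $f$, some collection $\mathcal U$ of at most $u$ regions satisfies*
$$\Pr\big(|f(\Phi[\mathcal U])|\ge t\big)\ge1-\lambda.$$

For $t=k+1$ and $\lambda=1/2$, this inequality contradicts (P1). So no fair $f$ exists for large $g$, and the lemma follows.

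We prove the claim by induction on $t$. For $t=0$, take $\Phi$ and $\mathcal U$ empty. To pass to $t+1$, put $\lambda'=\lambda/5$, and take $\Phi$ and $u$ from the claim for $(t,\lambda')$. Given a fair $f$ with $g$ large, fix the corresponding $\mathcal U$.

Let $\Phi_1,\Phi_2$ be independent copies of $\Phi$, and let $S$ be a further independent event of probability $1/2$. The families $F_b=\Phi_b[\mathcal U]$, for $b=1,2$, are independent and identically distributed.

*The new regions.* The rule may fund up to $q$ projects that have no subsidy. We first locate these. Let $p_X=\Pr(X\in f(F_1))$, and call $X$ *popular* if $p_X\ge\lambda'/k$. Since $\sum_Xp_X\le k$, at most $k^2/\lambda'$ projects are popular.

Any $q$ projects leave at least $2g$ elements uncovered. So for each set $Z$ of at most $q$ popular projects, we can fix a region $U_Z$ disjoint from all of them. Let $\mathcal U'$ consist of $\mathcal U$ and these regions. This collection does not depend on the sample, and its size is at most $u'=u+2^{\lceil k^2/\lambda'\rceil}$.

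*The new events.* Choose $h$ with $2^h\ge k(q+2)/\delta$, and $r\ge h+2$ with $2u'kh/r\le\lambda'$. Apply Lemma 4.3 to $\Phi_b\cup\{S\}$ for $b=1,2$, using separate coins, and call the result $\mathcal G_b$. Then $\mathcal G_b$ is independent of $\Phi_{3-b}$.

Put $\Phi'=\mathcal G_1\cup\mathcal G_2$ and $G=\Phi'[\mathcal U']$. Neither $\Phi'$ nor $u'$ depends on $f$ or $g$.

*The likely events.* Consider the following statements.

- **(a)** $|f(F_1)|\ge t$ and $|f(F_2)|\ge t$.
- **(b)** Every member of $f(F_1)\cap f(F_2)$ is popular.
- **(c)** For each $b$, each heavy $E\in\mathcal G_b$ with its crowd $Q_E\subseteq\mathcal G_b$, and each $U\in\mathcal U'$, we have $\hat E\cap U\notin f(F_{3-b}\cup Q_E[U])$.
- **(d)** $(1-2\delta)g\le|\hat S\cap U|\le g$ for all $U\in\mathcal U'$, and $|\hat E\cap\hat S|\le2^{-h}w$ for all light $E\in\Phi'$.

Statement (a) fails with probability at most $2\lambda'$. By independence, (b) fails with probability at most $\sum_{X\text{ not popular}}p_X^2\le\lambda'$. By (3) and Lemma 4.3, (c) fails with probability at most $2u'kh/r+o(1)\le\lambda'+o(1)$. By Chebyshev's inequality, (d) fails with probability $o(1)$.

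The error terms vanish as $g$ grows, uniformly in $f$. So for large $g$, all four statements hold with probability at least $1-\lambda$.

*The correctness.* Assume (a)–(d), and suppose that $|f(G)|\le t$. By (a) and (P2), every family $F$ with $F_b\subseteq F\subseteq G$ for some $b$ has $|f(F)|=|f(G)|=t$. Hence it satisfies
$$f(G)\subseteq f(F)\cup(G\setminus F).\tag{4}$$

Let $Z=f(G)\setminus G$. By (4), $Z\subseteq f(F_1)\cap f(F_2)$. By (b) and (P1), $Z$ consists of at most $q$ popular projects. So $Y=\hat S\cap U_Z$ is defined and is disjoint from all members of $Z$. By (d), it belongs to $G\cap M$.

Every other member of $f(G)$ has the form $\hat E\cap U$, with $E\in\mathcal G_b$ and $U\in\mathcal U'$. If $E$ were heavy, then (4) with $F=F_{3-b}\cup Q_E[U]$ would contradict (c). So $E$ is light.

By (d), the members of $f(G)$ therefore cover at most $k2^{-h}w\le\delta g$ elements of $Y$. At least $(1-3\delta)g$ elements stay uncovered, contradicting fairness. Thus $|f(G)|\ge t+1$, which completes the induction. ∎

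*Proof of Theorem 4.2.* Let $k=\lfloor B/c'\rfloor$, and use the basic construction with $M$ from Lemma 4.4. Feasibility gives (P1), and the first inequality in (1) gives the first part of (P2).

For the second part, let $|f(F)|=|f(G)|$ and $X\in f(G)\setminus(G\setminus F)$. By (1), $|f(F)\setminus\{X\}|\le|f(F)|-1$, so $X\in f(F)$.

The lemma now yields a project of public cost $c'$ whose unrepresented supporters form a fraction of at least
$$\frac{(1-3\delta)gD}{(q+2)gD+|M|+1}$$
of the voters. For small $\delta$ and large $D$, this exceeds $\frac1{q+2}-\varepsilon$. ∎

In terms of approximation factors, the best such a rule can do with donations is to ignore them.

**Corollary 4.6.** *Let $\rho>1$ be rational, and consider the instances with $c_j\le\rho c_j^*$ for all $j$. Some rule that ignores pledges satisfies $\rho$-JR on them. For $\rho'<\rho$, no deterministic donor-blind rule satisfies both D4 and $\rho'$-JR on them.*

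*Proof.* Repeatedly fund a project $j$ with at least $nc_j/B$ unrepresented supporters. This spends at most $B$ and gives $\rho$-JR.

For the lower bound, take $c/c'=\rho$ and $B=qc$. The proof of Theorem 4.2 stays within the stated class of instances. For large $q$, we have $\rho'c'/B=\rho'/(\rho q)<1/(q+2)$. ∎

In particular, for these rules D4 excludes JR, and every axiom implying it, even if donations cover at most one percent of any project.

### 4.3 Rules that see the donors

Funding only the most approved affordable project satisfies D4. It also represents some member of every strict majority that agrees on an affordable project. If pledges may be arbitrarily large, no deterministic rule has a lower quota, even if it knows who pledged.

**Theorem 4.7.** *Let $k\ge1$ and $\varepsilon>0$. Every deterministic rule satisfying D4 has an instance with budget $k$ in which it $(\frac12-\varepsilon)$-neglects a project of public cost $1$.*

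*Proof.* We use Gallai's theorem [Graham et al., 1990]. For every finite $P\subseteq\mathbb Z^e$ and every number of colors, there is a $\Gamma$ such that each coloring of $\{0,\dots,\Gamma\}^e$ contains a monochromatic set $z+\ell P$ with integer $\ell\ge1$.

We need the following consequence. Fix $d\ge2$ and a number of colors, and let $\theta$ be large. Color the vectors in $\mathbb N_0^d$ with coordinate sum $\theta$. Then there are $\ell\ge1$ and $v\in\mathbb N_0^d$ with sum $\theta-\ell$ such that $v+\ell e_1,\dots,v+\ell e_d$ have the same color. Indeed, apply the theorem to the first $d-1$ coordinates, with $P=\{0,e_1,\dots,e_{d-1}\}$ and $\theta\ge(d-1)\Gamma$.

*The instance.* Take $M=\{Y_1,\dots,Y_d\}$ from Lemma 4.4 with $q=0$. Give $Y_j$ the cost $1+k\theta_j$, where $\theta_1\le\dots\le\theta_d$ are fixed below. Replace each donor of the basic construction by $\theta_d$ copies, which form a *type*. Then choose $D$ large.

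Exactly $d$ types approve $Y_j$. A *state* of $Y_j$ is a vector $v\in\mathbb N_0^d$, indexed by these types, with sum at most $\theta_j$. It means that the first $v_T$ donors of type $T$ each pledge $k$ to $Y_j$. If the sum is $\theta_j$, the public cost is $1$ and the state is *on*. Otherwise $Y_j$ is unaffordable and the state is *off*.

*Hiding the types.* For $j=d,d-1,\dots,1$, we select one off-state and $d$ on-states of $Y_j$. Color each on-state of $Y_j$ by the table of the rule's outcomes. The table ranges over all states of $Y_1,\dots,Y_{j-1}$ and all selected states of $Y_{j+1},\dots,Y_d$.

The number of colors is bounded in terms of $d$ and $\theta_1,\dots,\theta_{j-1}$. So we can fix $\theta_1,\theta_2,\dots$ in advance, each large enough for the consequence above. We select the resulting off-state $v$ and on-states $v+\ell e_T$.

When all projects are in selected states, switching one project between its on-states does not change the outcome. The outcome is therefore a function $f(F)$ of the set $F$ of projects that are on.

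*The correctness.* Let $F\subseteq G$, and let type $T$ approve all of $G\setminus F$. Move each project of $G\setminus F$ from $v$ to $v+\ell e_T$, adding one donor's pledge at a time. By D4, the common utility of type $T$ never falls. So $f$ satisfies (1), and the proof ends like that of Theorem 4.2. ∎

## 5 Randomized Rules

### 5.1 With exhaustiveness

For exhaustive lotteries, we determine how the budget must grow with the number of eligible projects. Let $K(\alpha,m)$ be the least $k$ for which some randomized rule on $(k,m)$-instances has both of the following properties:

- It is donor-blind and exhaustive, and it satisfies D4.
- On every instance, with probability at least $1/2$, it $\alpha$-neglects no eligible project.

Without D4, $\lfloor1/\alpha\rfloor$ grants would suffice for every $m$.

**Theorem 5.1.** *Fix $\alpha_0<1/2$. For $1/m\le\alpha\le\alpha_0$,*
$$\ln K(\alpha,m)=\Theta\big(\sqrt{\ln m\cdot\ln(1/\alpha)}\big),$$
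*with constants depending only on $\alpha_0$. Jury attains the upper bound.*

*Proof. The upper bound.* Jury is exhaustive on $(k,m)$-instances. Fix all juries. Each round then takes the best remaining project under a fixed order.

Compare the runs on eligible sets $F$ and $F\cup\{j\}$. By induction on the rounds, every project remaining in the first run also remains in the second. So the second bundle is contained in the first plus $j$, and it is at least as large. No supporter of $j$ loses utility, which gives D4.

Put $\sigma=(2m)^{-1/t}$. Suppose that, before some round, an eligible project has a set $T$ of at least $\alpha n$ unrepresented supporters. The jury lies in $T$ with probability at least $\alpha^t$, and then the round funds a project that the whole jury approves.

Condition on the jury lying in $T$. The probability that it unanimously approves some eligible project with fewer than $\sigma|T|$ supporters in $T$ is at most $m\sigma^t=1/2$. So in expectation the round represents at least $\sigma\alpha^{t+1}n/2$ new voters.

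A project neglected at the end is neglected before every round. The failure probability $\pi$ therefore satisfies $k\pi\sigma\alpha^{t+1}/2\le1$. Taking $t=\lceil\sqrt{\ln(2m)/\ln(1/\alpha)}\,\rceil$ gives
$$\pi\le\frac{2}{k\alpha^2}\exp\Big(2\sqrt{\ln(2m)\ln(1/\alpha)}\Big).$$
Since $\ln2\le\ln(1/\alpha)\le\ln m$, the upper bound follows.

*The lower bound.* Consider a rule with both properties. Two disjoint halves of the electorate show that $k\ge2$.

Use the basic construction with $B=k$, $c=k+1$, $c'=1$ and $M=2^{[w]}$. By exhaustiveness, $f(F)$ is a subset of $F$ of size $\min(k,|F|)$. For $X\in F\subseteq G$ with $|G|\le m$, we obtain
$$\Pr(X\in f(G))\le\Pr(X\in f(F)).\tag{5}$$
This is trivial if $|F|\le k$, and it follows from (1) otherwise.

Let $s=\alpha/(\alpha_0+1/2)$. Then $\alpha<s<1/2$, $s-\alpha=\Theta(\alpha)$ and $(1-s)/s\ge1/(2\alpha)$. Let $h\ge0$ be least with
$$(2\alpha)^{-2^h}\ge1+\frac{2k}{s-\alpha}.$$
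By (2), $ka_h\le(s-\alpha)/2$. Since $\ln(1/(2\alpha))=\Theta(\ln(1/\alpha))$, we also have $2^h=O(1+\ln k/\ln(1/\alpha))$.

Apply Lemma 4.3 to a single event $S$ of probability $s$, with $r=4k(h+1)$. Suppose that $m\ge r^{2^h}$. Then the sampled family $G=\{\hat E:E\in\mathcal G\}$ has at most $m$ members.

By (5) and (3), the probability that $f(G)$ contains $\hat E$ for some heavy $E$ is at most $1/4+o(1)$. By the law of large numbers, with probability $1-o(1)$, any $k$ sets sampled from light events leave at least $(\frac{s+\alpha}2-o(1))w$ elements of $\hat S$ uncovered. So for large $w$ and $D$, there is a sample for which the rule $\alpha$-neglects $\hat S$ with probability above $1/2$. This is a contradiction.

Hence $m<r^{2^h}$, and so
$$\ln m=O\Big(\ln k+\frac{(\ln k)^2}{\ln(1/\alpha)}\Big).$$
As $\ln m\ge\ln(1/\alpha)$, the lower bound follows whichever term dominates. ∎

The theorem also has a meaning without donations. Inequality (5) says that the entry of new candidates never raises an old candidate's chance of election. This is the committee version of the classical *regularity* axiom [Pattanaik and Peleg, 1986]. Jury satisfies it, and the lower bound uses only regularity and the committee size. So the same formula gives the committee size that regular approval rules need, with $m$ candidates, to represent all agreeing groups of share $\alpha$ with probability $1/2$.

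### 5.2 Without exhaustiveness

Even lotteries that leave money unspent cannot achieve JR.

**Proposition 5.2.** *For $\rho<3/2$, no randomized donor-blind rule satisfies D4 and always returns a $\rho$-JR bundle.*

*Proof.* Choose $c'$ with $\gamma:=\rho c'/(3c'-1)<1/2$. Use the basic construction with $B=3c'-1$, $c=3c'$ and $M=2^{[w]}$. Only subsidized projects can be funded, and at most two of them.

Let $S,E_1,E_2$ be independent events of probability $1/2$, and let $\Phi_b$ consist of $E_b$ and its complement. Apply Lemma 4.3 to each $\Phi_b\cup\{S\}$, with separate coins, $2^{-h}<1/2-\gamma$ and $r=8(h+1)$. Let $F_b$ be the sample of $\Phi_b$, and let $G$ be the sample of all events obtained.

For large $w$ and $D$, with high probability each member of $F_b$ has more than $\gamma n$ ordinary supporters. Then $\rho$-JR forces $f(F_b)=F_b$. By (1), $|f(F)|=2$ surely whenever $F_b\subseteq F\subseteq G$, so (5) holds for such $F$.

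Now apply (3) to each crowd, with the independent family $F_{3-b}$. The probability that $f(G)$ contains the sample of a heavy event is at most $4h/r+o(1)<1$. So, by the law of large numbers, with positive probability at least $(1/2-2^{-h}-o(1))w$ elements of $\hat S$ stay uncovered. Then $\hat S$ is $\gamma$-neglected. ∎

Still, unspent money helps. For fixed $\alpha<1/2$, the budget in the next theorem is polylogarithmic in $m$, which Theorem 5.1 excludes for exhaustive rules.

**Theorem 5.3.** *Reserve uses $k\le(\ln m+4)^{1/\alpha}$. On instances with at most $m$ eligible projects, it is feasible, satisfies D4, and never $\alpha$-neglects an eligible project.*

*Proof.* The bound on $k$ follows from $H_m\le\ln m+1$.

By induction, $A_h(U,F)$ is a subset of $V$ of size at most $\kappa^h-1$. Indeed, its first part has at most $L$ projects and its second has at most $L\lceil H_m\rceil$. So the outcome is feasible.

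Also by induction, each project in $F$ has fewer than $\alpha n$ unrepresented supporters in $U$. This is clear if $V=\emptyset$. Otherwise all such supporters lie in $U\setminus N_p$, and the recursive call applies.

For D4, a pledge to $j$ can only make $j$ eligible. Let $x$ and $x'$ be the vectors of funding probabilities of $A_h(U,F)$ and $A_h(U,F\cup\{j\})$, where $j\notin F$. Since the donor approves $j$, it suffices to show
$$\sum_{\ell\in F}(x_\ell-x'_\ell)^+\le x'_j.\tag{6}$$

We use induction on $h$. If $|N_j\cap U|<\alpha n$, then $x=x'$. If $v=0$, then $x=0$. So assume that $v\ge1$ and that $j$ joins $V$.

Let $y,y'$ be the probability vectors of the first part in the two runs. Let $y^p,y'^p$ be these vectors conditioned on the pivot $p$. Then
$$y=\frac1v\sum_{p\in V}y^p,\qquad y'\ge\frac1{v+1}\sum_{p\in V}y'^p.$$
Each $y^p$ sums to at most $L$, and each pair $y^p,y'^p$ satisfies (6) by induction. Hence
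$$\sum_{\ell\in V}(y_\ell-y'_\ell)^+\le y'_j+\frac L{v+1}.$$

Write $\beta=\beta_v$ and $\beta'=\beta_{v+1}$, so that $\beta'\le\beta$. For $\ell\in V$ we have $x_\ell=\beta+(1-\beta)y_\ell$, and thus
$$x_\ell-x'_\ell=(\beta-\beta')(1-y_\ell)+(1-\beta')(y_\ell-y'_\ell).$$
The left side of (6) is therefore at most
$$v(\beta-\beta')+(1-\beta')\frac L{v+1}+(1-\beta')y'_j.$$

Since $x'_j=\beta'+(1-\beta')y'_j$, it remains to bound the first two terms by $\beta'$. If $\beta'=1$, both vanish. Otherwise,
$$(v+1)\beta'-v\beta\ge L(H_{v+1}-H_v)=\frac L{v+1},$$
which gives the bound. ∎

## 6 Outlook

A city that uses a deterministic donor-blind rule has to choose between two promises. It can assure donors that pledging is safe, or it can give minorities the representation that the reduced costs would justify. Our bounds concern the worst case. The instances are very large, and their donors approve almost all projects, so restricted ballots may allow better rules.

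Two questions remain open. First, can a randomized rule that leaves money unspent satisfy D4 and $\rho$-JR for some constant $\rho\ge3/2$? Second, does the bound $1/(q+2)$ hold for rules that see the donors when $q\ge1$? Theorem 4.7 covers such rules only when projects are unaffordable without pledges.

## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- F. Brandl, F. Brandt, M. Greger, D. Peters, C. Stricker and W. Suksompong. Funding public projects: A case for the Nash product rule. *Journal of Mathematical Economics*, 2022.
- J. Chen, M. Lackner and J. Maly. Participatory budgeting with donations and diversity constraints. *AAAI*, pages 9323–9330, 2022. Preprint 2021.
- C. Dong and J. Peters. Maintaining proportional committees with dynamic candidate sets. *ICML*, 2025.
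- J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.
- R. Graham, B. Rothschild and J. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.
- P. Indyk, S. Mahabadi, M. Mahdian and V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.
- S. Kominers and T. Sönmez. Matching with slot-specific priorities: Theory. *Theoretical Economics*, 2016.
- P. Pattanaik and B. Peleg. Distribution of power under stochastic social choice rules. *Econometrica*, 1986.
- D. Peters. Proportionality and strategyproofness in multiwinner elections. *AAMAS*, 2018.
- D. Peters, G. Pierczyński and P. Skowron. Proportional participatory budgeting with additive utilities. *NeurIPS*, 2021.
- S. Rey, F. Schmidt and J. Maly. The (computational) social choice take on indivisible participatory budgeting. arXiv:2303.00621, 2023.
- S. Wang, C. Wang, T. Wang and W. Jia. Approval-based participatory budgeting with donations. *COCOON*, 2023.
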